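# Auditing without Commitment: Asymmetric Equilibria Are as Hard as Approximate Nash for Every Constant Error below One

Claude

*Autonomous unpublished manuscript*

## Abstract

Blocki, Christin, Datta and Sinha argue that auditing calls for an asymmetric solution concept: the defender may be $\epsilon$ away from a best response, but the adversary must best respond exactly. We determine the cost of computing such equilibria in $N\times N$ games with payoffs in $[0,1]$, when the defender cannot verifiably commit. Our main result is a gap amplification theorem: a polynomial-time algorithm for *any* constant $\epsilon<1$ would give a polynomial-time approximation scheme for two-player Nash equilibrium. For every constant $0<\epsilon<1$, time $N^{O(\log N)}$ suffices, and time $N^{\log^{1-o(1)}N}$ is necessary under the Exponential Time Hypothesis for PPAD.

We extend the lower bound, under the same hypothesis, to repeated games with strategies given as automata. It holds for every constant $\epsilon<1$ if the adversary is sufficiently impatient or sufficiently rarely observed. For any fixed adversary discount factor $\delta_{\mathcal A}<\delta^*<1$, it holds for some constant $\epsilon>0$ and all defender discount factors in $[\delta^*,1)$, even for ordinary $\epsilon$-subgame perfect equilibrium with perfect monitoring. Conversely, with perfect monitoring and public randomization, we give a polynomial-time algorithm when both discount factors exceed thresholds that depend only on $\epsilon$.

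## 1 Introduction

An organization can tolerate an audit policy that is slightly suboptimal. It is harder to tolerate one from which an employee has a slight incentive to deviate, since the deviation may be very costly. For this reason Blocki, Christin, Datta and Sinha [4] introduced the $(\epsilon,0)$-subgame perfect equilibrium, or $(\epsilon,0)$-SPE, in which only the defender is allowed an error. They construct one for a game in which the defender sets an inspection level and a punishment rate, and can prove that she follows her announced policy.

We ask whether the concept remains usable when the defender has a general menu of audit plans and no such proof. There are two reasons for optimism. If both players are allowed an error, then error below $1/3$ is achievable in polynomial time [17], and the lower bound of Rubinstein [21] concerns a small constant. Moreover, the folk theorem makes repeated games between two patient players tractable [19].

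Our main contribution (Section 4) shows that requiring one player to be exact removes every nontrivial constant guarantee for the other. We transform any game $G$ into a polynomially larger two-player game with the following property. Whenever the adversary best responds, the defender earns almost $0$. Yet unless her strategy reveals an approximate Nash equilibrium of $G$, she has a deviation that earns almost $1$. Error $1$ is trivial to achieve, so the range of constants covered is the largest possible.

We then turn to repeated games in which the defender is the more patient player, as in [4] (Section 5). The full gap survives if monitoring is weak relative to the adversary's patience. A constant gap survives under any monitoring and any fixed adversary discount factor, and it does not shrink as the defender's discount factor tends to $1$. Thus, under the Exponential Time Hypothesis for PPAD, one patient player is not enough for a computational folk theorem.

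We discuss consequences for audit design in Section 6 and related work in Section 7. All proofs are in Appendix A.

## 2 Overview

Consider a hospital that picks one audit plan from a list each week. Plan $i$ detects a violation of type $j$ with probability $\alpha_{ij}$ and fines it $P_{ij}$. An employee knows the distribution over plans, but not this week's draw, and picks the most profitable type of violation. The hospital wants to detect it.

Suppose the hospital only wishes to avoid one situation: it detects under 1% of violations, while another plan on its list would detect over 99% of them. Our main theorem implies that even this goal is as hard as approximating Nash equilibrium to any constant accuracy.

A natural attempt at a proof is to let the defender submit $r$ strategies for $G$, and to pay her only if each beats a benchmark set by the adversary. Two things go wrong.

**The defender can correlate her strategies.** She may then pass all $r$ tests as often as she passes one. We therefore make the adversary choose test $t$ against the defender's distribution *conditioned on surviving the earlier tests*. Each test now removes a constant fraction of the survivors.

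**The adversary has many best responses.** Different first tests leave different survivors, which call for unrelated second tests. The defender might be unable to pass all of these at once. We therefore add a small quadratic penalty to the adversary's payoff. It forces all his best responses to give nearly the same score to most of the defender's actions. They then leave nearly the same survivors at every level, and one deviation defeats them all.

## 3 Model

### 3.1 The Stage Game

The defender $\mathcal D$ (she) picks a row and the adversary $\mathcal A$ (he) simultaneously picks a column. Their payoff matrices $R$ and $C$ have rational entries in $[0,1]$, and each player has at most $N$ actions. We write $R(x,y)$ and $C(x,y)$ for expected payoffs under mixed actions. Column $j$ is an *$\eta$-best response* to $x$ if $C(x,j)\ge\max_{j'}C(x,j')-\eta$.

**Definition 1.** A pair $(x,y)$ is an *$(\epsilon_1,\epsilon_2)$-equilibrium* if
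$$\max_iR(i,y)-R(x,y)\le\epsilon_1\quad\text{and}\quad\max_jC(x,j)-C(x,y)\le\epsilon_2 .$$
A *$\theta$-Nash equilibrium* is a $(\theta,\theta)$-equilibrium.

**Audit form:** The hospital's game is as general as this one. Given $(R,C)$ and a small $\gamma>0$, set $\alpha_{ij}=\gamma+(1-\gamma)R(i,j)$ and $P_{ij}=(1-C(i,j))/\alpha_{ij}$. An employee with personal benefit $1$ has utility $1-\alpha_{ij}P_{ij}=C(i,j)$. The hospital's gain from any deviation, measured in detection probability, is $1-\gamma$ times its gain under $R$. We therefore work with matrices.

### 3.2 The Repeated Game

Each round begins with a public lottery with finitely many outcomes. The players then move, and a public signal is drawn from a finite set according to a law that depends on $(i,j)$. A *history* records the past signals and all lottery outcomes so far. Strategies map histories to mixed actions. The discount factors are $\delta_{\mathcal D},\delta_{\mathcal A}\in[0,1)$, and discounted utilities are normalized by $1-\delta$.

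The *strength* $p$ of the monitoring is the largest total variation distance between the signal laws at $(i,j)$ and $(i,j')$. For example, if the signal is the plan together with any detected violation, then $p\le\max\alpha_{ij}$. Monitoring is *perfect* if the signal is $(i,j)$.

**Definition 2.** A strategy profile is an *$(\epsilon_1,\epsilon_2)$-SPE* if, after every history, $\mathcal D$ gains at most $\epsilon_1$ and $\mathcal A$ gains at most $\epsilon_2$ by changing continuation strategy.

The definition in [4] bounds the gain from single-round deviations. If those gains are measured in unnormalized discounted utility, summing over rounds gives Definition 2. Our lower bounds therefore cover that version too.

### 3.3 Computation

By *computing* an SPE we mean producing a description that lists the mixed actions the defender uses, such as a finite automaton with or without counters. Remark 2 treats other representations.

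The Exponential Time Hypothesis (ETH) for PPAD [3] states that End-of-a-Line instances of size $n$ require time $2^{\tilde\Omega(n)}$. We use it only through the following result.

**Fact 1** (Rubinstein [21, Theorem 1.2]). *There is a constant $\theta_0>0$ such that, under ETH for PPAD, finding a $\theta_0$-Nash equilibrium of an $n\times n$ game requires time $n^{\log^{1-o(1)}n}$.*

## 4 One-Shot Equilibria

### 4.1 Amplification

**Theorem 1.** *For all rational constants $\theta,\gamma\in(0,1)$ there are a rational constant $\eta\in(0,1)$ and two polynomial-time algorithms. The first maps a game $G$ to a game $(R,C)$. The second takes $G$ and a mixed row action $x$ of $(R,C)$, and either fails or outputs a $\theta$-Nash equilibrium of $G$. In the latter case we call $x$* revealing.

*For every $x$, the set $S(x)$ of $\eta$-best responses to $x$ satisfies:*

*(a) $R(x,j)\le\gamma$ for all $j\in S(x)$.*

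*(b) If $x$ is not revealing, there is a mixed action $x'$ with $R(x',j)\ge1-\gamma$ for all $j\in S(x)$.*

The proof follows the plan of Section 2. The theorem is unconditional. Part (a) holds for every $x$, in equilibrium or not, and part (b) holds however the adversary mixes over $S(x)$. These two features let us use it in repeated games.

### 4.2 Complexity

**Corollary 1.** *Fix a constant $\epsilon<1$.*

*(a) If $(\epsilon,0)$-equilibria can be computed in polynomial time, then so can $\theta$-Nash equilibria, for every constant $\theta>0$.*

*(b) Under ETH for PPAD, computing an $(\epsilon,0)$-equilibrium requires time $N^{\log^{1-o(1)}N}$. The same holds for $(\epsilon,\epsilon')$-equilibria, for some constant $\epsilon'>0$ depending on $\epsilon$.*

A one-sided version of the sampling argument of [2, 18] shows that the bound is tight up to the $o(1)$ term.

**Proposition 1.** *For $\epsilon\in(0,1)$, an $(\epsilon,0)$-equilibrium can be computed by solving $N^{O(\log N/\epsilon^2)}$ linear programs. Playing it in every round is an $(\epsilon,0)$-SPE, for all discount factors and all monitoring.*

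## 5 Repeated Audits

Repetition gives the players more equilibria to choose from. We ask when this makes one easier to find.

### 5.1 Weak Monitoring

**Theorem 2.** *For every constant $\epsilon<1$ there is $\eta>0$ such that the following holds under ETH for PPAD. If $p\,\delta_{\mathcal A}/(1-\delta_{\mathcal A})\le\eta$, then for every $\delta_{\mathcal D}<1$, computing an $(\epsilon,0)$-SPE requires time $N^{\log^{1-o(1)}N}$.*

The condition covers perfect monitoring with a sufficiently impatient adversary. It also covers every fixed $\delta_{\mathcal A}<1$ when detection is sufficiently rare. It forces the adversary to play an $\eta$-best response in every round, so Theorem 1 applies round by round.

**Remark 1.** The adversary of [4] trembles. With probability $\epsilon_{th}$, his action is replaced by a draw that does not depend on what he intended. In that model Theorem 2 holds for every constant $\epsilon<1-2\epsilon_{th}$.

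### 5.2 Arbitrary Monitoring

With strong monitoring, the defender can pay the adversary to depart from his best responses by promising him future rewards. Hardness survives this too.

**Theorem 3.** *Fix rationals $0\le\delta_{\mathcal A}<\delta^*<1$. There is a constant $\epsilon>0$ such that the following holds under ETH for PPAD. For every $\delta_{\mathcal D}\in[\delta^*,1)$ and every monitoring structure, including perfect monitoring, computing an $(\epsilon,\epsilon)$-SPE requires time $N^{\log^{1-o(1)}N}$. In particular, so does computing an $(\epsilon,0)$-SPE.*

The proof embeds the game of Theorem 1 in a nearly zero-sum game. There, rewarding the adversary costs the defender as much as it buys, so her equilibrium utility is at most about $0$.

We then construct a deviation that earns a positive constant. It treats the utility promised to the adversary as an asset. The defender follows her strategy while the promise grows, and runs a costly full audit when violations become likely. If the promise is small and is not growing, she uses the deviation from Theorem 1. This last step relies on the large gap in that theorem.

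**Remark 2.** The proofs of Theorems 2 and 3 find a revealing action within a number of rounds that depends only on $\delta_{\mathcal D}$ and the other constants. If $\delta_{\mathcal D}$ is fixed and there are polynomially many signals and lottery outcomes, these histories can be enumerated in polynomial time. The lower bounds then hold for every representation of strategies, counting the time needed to evaluate them.

### 5.3 Patient Adversaries

Theorem 2 needs some condition on the adversary, and the error in Theorem 3 must vanish as $\delta_{\mathcal A}\to1$.

**Theorem 4.** *Let $\epsilon\in(0,1)$ be rational. Suppose monitoring is perfect, $1-\delta_{\mathcal A}\le\epsilon^2/128$ and $1-\delta_{\mathcal D}\le\epsilon^3/512$. Then an $(\epsilon,0)$-SPE using public lotteries can be computed in polynomial time.*

The strategies use temporary punishments, as in the folk theorem [12, 19]. The point is that the adversary is exactly optimal, at thresholds that do not depend on the game.

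## 6 Implications and Interventions

Our lower bounds are worst-case statements about general menus of plans. They do not apply to the two-parameter game of [4]. They do indicate which features of an audit process make a general algorithm possible.

*Implication 1: Verifiable commitment has computational value.* Suppose the defender announces her mixed action and proves that she follows it, as proposed in [4]. Each round is then a leader–follower game, which linear programming solves exactly [8]. Without commitment, Corollary 1 makes even error $0.99$ hard.

*Implication 2: A longer planning horizon is not a substitute.* The errors in Theorems 2 and 3 do not shrink as $\delta_{\mathcal D}\to1$.

*Suggested Intervention:* An organization that wants exact incentives for its employees should make its own randomization auditable. Theorem 4 offers an alternative when conduct is fully observed and both sides are very patient.

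## 7 Related Work

**Audit Games:** The asymmetric concept, and the setting of a patient defender facing a less patient adversary, come from [4]. Later work computes optimal audit commitments in one-shot games [5].

**Approximate Nash Equilibria:** Lipton, Markakis and Mehta [18] gave a quasi-polynomial algorithm. Rubinstein [21] proved the matching conditional lower bound for a small constant error, and Golowich [14] studies its fine-grained form. Polynomial time suffices for any constant error above $1/3$ [9], and recently for an error below it [17]. So amplification to error near $1$ is not available for the symmetric concept with two players.

The closest work to Theorem 1 is that of Deng, Li, Wang and Zhang [10], who amplify hardness by increasing the number of players. We keep two players and concentrate the error on one. Gao et al. [13] prove hardness for a very weak relaxation of Sperner's lemma, with circuit inputs and exponential precision.

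Our reduction uses some standard ingredients: quadratic scoring rules [7], sparse approximation by sampling [2], and the stability of minimizers of strongly convex functions. Conditioning on earlier tests is reminiscent of boosting [22] and parallel repetition [20].

**Repeated Games:** Littman and Stone [19] compute Nash equilibria of two-player repeated games with average payoffs. Borgs et al. [6] prove hardness for three or more players at inverse-polynomial error. Halpern, Pass and Seeman [15] circumvent it for computationally bounded players. Theorem 3 has two players and constant error, and relies on subgame perfection. Equilibrium payoffs under unequal patience are studied in [11, 16]. Using promised utility as a state variable follows [1].

## 8 Conclusion

Under ETH for PPAD, asymmetric equilibria of two-player games have essentially the same quasi-polynomial complexity at every constant error strictly between $0$ and $1$. In repeated games, a patient defender does not remove the difficulty. Two questions remain open. One is how fast $\epsilon$ may approach $1$ as $N$ grows. The other is the exact boundary between hard and easy pairs $(\epsilon,\delta_{\mathcal A})$ under perfect monitoring.

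## A Proofs

### A.1 Amplification

**Reminder of Theorem 1.** *In the constructed game, (a) every $x$ earns at most $\gamma$ against each column in $S(x)$, and (b) unless $x$ is revealing, some $x'$ earns at least $1-\gamma$ against each column in $S(x)$.*

*Proof.* Let $G=(A,B)$ be an $n\times n$ game with entries in $[0,1]$.

**Constants.** Put $\kappa=\theta/4$. Choose $r$ with $(1-\kappa/4)^r\le\gamma/2$, and let $k=\lceil r/(\kappa^2\gamma)\rceil$. For an integer $K\ge2$, put $\omega=5/K$ and
$$D_0=0,\qquad D_t=D_{t-1}+\sqrt{(\omega+D_{t-1})/\kappa}.$$
Since $r$ is fixed, $D_r\to0$ as $K\to\infty$. Fix $K$ so large that
$$\omega\le\kappa^3\gamma^2/4\qquad\text{and}\qquad\omega+D_r\le2^{-r}\kappa^3.\tag{1}$$
Let $\lambda=1/K$ and $\eta=\lambda^r$. None of these constants depends on $G$.

**Actions.** A distribution is *$k$-uniform* if its probabilities are multiples of $1/k$. A row is a tuple $\xi=(\xi_1,\dots,\xi_r)$ of $k$-uniform distributions on the rows of $G$.

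A *test* is a pair $(q,v)$, where $q$ is a distribution on the columns of $G$ and $v\in[0,1]$. Tests form a convex set. A test is *discrete* if $q$ is $K$-uniform and $v$ is a multiple of $1/K$. A column is a tuple $z=(z_1,\dots,z_r)$ of discrete tests $z_t=(q_t,v_t)$.

**Payoffs.** Define
$$g(\xi_t,(q,v))=A(\xi_t,q)-v\in[-1,1],$$
$$\ell(\xi_t,(q,v))=(1-\kappa)B(\xi_t,q)+\kappa\bigl(1-g(\xi_t,(q,v))^2\bigr)\in[0,1].$$
Let $\phi(g)=\min\{1,\,1+(g-\kappa)/4\}$. On $[-1,1]$ this function is $\frac14$-Lipschitz, takes values in $[\frac12,1]$, and equals $1$ for $g\ge\kappa$. The *survival weights* are
$$W_0=1,\qquad W_t=W_{t-1}\,\phi(g(\xi_t,z_t)).$$
The payoffs are
$$R(\xi,z)=W_r,\qquad C(\xi,z)=(1-\lambda)\sum_{t=1}^r\lambda^{t-1}W_{t-1}\,\ell(\xi_t,z_t).$$
Both lie in $[0,1]$. There are at most $n^{kr}$ rows and $((K+1)n^K)^r$ columns, so the construction takes polynomial time.

Fix $x$, and let $E$ denote expectation over $\xi\sim x$. For a column $z$ and a level $t$, put
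$$m_t=E[W_{t-1}]\ge2^{-r},\qquad\bar\xi_t=\frac{E[W_{t-1}\xi_t]}{m_t},\qquad F_t(\cdot)=E[W_{t-1}\,\ell(\xi_t,\cdot)].$$
These depend only on $z_1,\dots,z_{t-1}$. Let $F_t^*$ be the maximum of $F_t$ over all tests. Expanding the square gives
$$F_t\bigl(q,A(\bar\xi_t,q)\bigr)-F_t(q,v)=\kappa m_t\bigl(A(\bar\xi_t,q)-v\bigr)^2.\tag{2}$$

**Step 1: every level is nearly optimal.** We claim that
$$F_t(z_t)\ge F_t^*-\omega\qquad\text{for all }z\in S(x)\text{ and all }t.\tag{3}$$
Replace $z_t$ by another discrete test $\hat z$. The terms of $C$ before level $t$ do not change, and the terms after it always sum to a number in $[0,\lambda^t]$. Since $z\in S(x)$,
$$(1-\lambda)\lambda^{t-1}\bigl(F_t(\hat z)-F_t(z_t)\bigr)\le\eta+\lambda^t\le2\lambda^t.$$
Hence $F_t(\hat z)\le F_t(z_t)+4/K$.

Now take any test $(q,v)$. Let $\hat z$ be the average of $K$ independent pairs, each consisting of a column drawn from $q$ and a bit with mean $v$. For each $\xi_t$, the score $g(\xi_t,\hat z)$ has mean $g(\xi_t,(q,v))$ and variance at most $1/K$. The $B$-term is linear. So some discrete $\hat z$ has $F_t(\hat z)\ge F_t(q,v)-1/K$, which proves (3).

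**Step 2: proof of (a).** Let $z\in S(x)$. By (2), (3) and $m_t\le1$,
$$E[W_{t-1}\,g(\xi_t,z_t)]=m_t\bigl(A(\bar\xi_t,q_t)-v_t\bigr)\le\sqrt{\omega/\kappa}.$$
Since $\phi(g)\le1+(g-\kappa)/4$, we get
$$E[W_t]\le(1-\kappa/4)E[W_{t-1}]+\tfrac14\sqrt{\omega/\kappa}.$$
Iterating and using (1) gives $R(x,z)\le(1-\kappa/4)^r+\sqrt{\omega/\kappa^3}\le\gamma$.

**Step 3: all columns in $S(x)$ leave nearly the same survivors.** Let $z,z'\in S(x)$, and mark the quantities belonging to $z'$ with primes. Put $d_t=E|W_t-W_t'|$. We show by induction that $d_t\le D_t$. The case $t=0$ is clear.

Because $\ell\in[0,1]$, every test $\hat z$ satisfies
$$F_t(\hat z)-F_t(z_t')\le F_t'(\hat z)-F_t'(z_t')+d_{t-1}.$$
Applying (3) to $z'$ yields
$$F_t(z_t')\ge F_t^*-\omega-d_{t-1}.\tag{4}$$
Write $g=g(\xi_t,z_t)$ and $g'=g(\xi_t,z_t')$. The midpoint of the two tests satisfies
$$F_t^*\ \ge\ F_t\Bigl(\frac{z_t+z_t'}2\Bigr)=\frac{F_t(z_t)+F_t(z_t')}2+\frac\kappa4E\bigl[W_{t-1}(g-g')^2\bigr].$$
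With (3) and (4), this gives $E[W_{t-1}(g-g')^2]\le4(\omega+d_{t-1})/\kappa$. By the Lipschitz bound on $\phi$ and Cauchy–Schwarz,
$$d_t\le d_{t-1}+\tfrac14E\bigl[W_{t-1}|g-g'|\bigr]\le d_{t-1}+\sqrt{(\omega+d_{t-1})/\kappa}\le D_t.$$

**Step 4: the second algorithm.** Given $x$, let $z$ be the first exact best response to $x$, and compute its vectors $\bar\xi_1,\dots,\bar\xi_r$. Define the nonempty polytopes
$$Q_t=\{q:\ B(\bar\xi_t,q)\ge\max_bB(\bar\xi_t,b)-\theta\}.$$
For each $t$, use linear programming to look for $q\in Q_t$ with $\max_aA(a,q)-A(\bar\xi_t,q)\le\theta$. If one exists, output $(\bar\xi_t,q)$, which is a $\theta$-Nash equilibrium of $G$. If there is none for any $t$, fail.

**Step 5: proof of (b).** Suppose the algorithm fails. By the minimax theorem, for each $t$ there is a distribution $\mu_t$ on the rows of $G$ with
$$A(\mu_t,q)-A(\bar\xi_t,q)>4\kappa\qquad\text{for all }q\in Q_t.\tag{5}$$
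Let $z'\in S(x)$ be arbitrary. By (4), Step 3 and (1), we have $F_t(z_t')\ge F_t^*-\kappa^3m_t$. This has two consequences.

First, (2) gives $|A(\bar\xi_t,q_t')-v_t'|\le\kappa$. Second, $F_t(q,v)/m_t-(1-\kappa)B(\bar\xi_t,q)$ lies in $[0,\kappa]$ for every test. Therefore
$$\max_bB(\bar\xi_t,b)-B(\bar\xi_t,q_t')\le\frac{\kappa+\kappa^3}{1-\kappa}\le\theta,$$
so $q_t'\in Q_t$. Now (5) gives $A(\mu_t,q_t')-v_t'>3\kappa$.

Let $x'$ choose each $\xi_t$ as the empirical distribution of $k$ independent draws from $\mu_t$. This does not depend on $z'$. By Chebyshev's inequality, $g(\xi_t,z_t')<\kappa$ has probability at most $1/(k\kappa^2)\le\gamma/r$. So with probability at least $1-\gamma$, all $r$ factors of $R(\xi,z')$ equal $1$. □

### A.2 One-Shot Complexity

*Proof of Corollary 1.* Apply Theorem 1 with $\gamma<(1-\epsilon)/4$, and let $\epsilon'=\gamma\eta$. Let $(x,y)$ be an $(\epsilon,\epsilon')$-equilibrium of $(R,C)$. By Markov's inequality, $y$ has mass at most $\gamma$ outside $S(x)$. Hence $R(x,y)\le2\gamma$.

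If $x$ were not revealing, then $R(x',y)\ge(1-\gamma)^2\ge1-2\gamma$. The defender would gain at least $1-4\gamma>\epsilon$, a contradiction. So $x$ yields a $\theta$-Nash equilibrium of $G$. Part (a) follows because $\theta$ is arbitrary. Part (b) follows from Fact 1, taking $\theta\le\theta_0$ and using $N=n^{O(1)}$. □

*Proof of Proposition 1.* Let $(x,y)$ be a Nash equilibrium, and let $\hat y$ be the empirical distribution of $k=\lceil2\ln(4N)/\epsilon^2\rceil$ draws from $y$. By Hoeffding's inequality and a union bound, with positive probability $|R(i,\hat y)-R(i,y)|\le\epsilon/2$ for every row $i$. Every sampled column is an exact best response to $x$. So $(x,\hat y)$ is an $(\epsilon,0)$-equilibrium.

Enumerate the at most $N^k$ candidates for $\hat y$. For each, the conditions on $x$ are linear. If the resulting pair is played after every history, no action affects future play, so the same error bounds hold in the repeated game. □

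### A.3 Weak Monitoring

**Reminder of Theorem 2.** *Under ETH for PPAD, the lower bound holds for $(\epsilon,0)$-SPE with any constant $\epsilon<1$, provided $p\,\delta_{\mathcal A}/(1-\delta_{\mathcal A})\le\eta$.*

*Proof.* Apply Theorem 1 with $\theta\le\theta_0$ and $\gamma<(1-\epsilon)/3$. Consider an $(\epsilon,0)$-SPE of the repeated game with stage game $(R,C)$.

Take a history at which the defender plays $x$. The adversary's continuation utilities lie in $[0,1]$, so changing his action changes their expectation by at most $p$. Since he is exactly optimal, every action $j$ that he uses satisfies
$$(1-\delta_{\mathcal A})\bigl(C(x,j')-C(x,j)\bigr)\le\delta_{\mathcal A}\,p\qquad\text{for all }j'.\tag{6}$$
Thus $j\in S(x)$. By Theorem 1(a), the defender's utility is at most $\gamma$.

Choose $T$ with $\delta_{\mathcal D}^T\le\gamma$. Suppose no history in the first $T$ rounds prescribes a revealing action. At each such history the defender can replace $x$ by the $x'$ of Theorem 1(b). This earns at least $(1-\gamma)^2$, a gain of at least $1-3\gamma>\epsilon$, which is a contradiction.

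Running the second algorithm of Theorem 1 on every listed action therefore finds a $\theta$-Nash equilibrium of $G$, and Fact 1 applies. □

For Remark 1, trembles multiply both sides of (6) by $1-\epsilon_{th}$. They change each of the two bounds on the defender's utility by at most $\epsilon_{th}$. So the proof goes through with $\gamma<(1-2\epsilon_{th}-\epsilon)/3$.

### A.4 Arbitrary Monitoring

**Reminder of Theorem 3.** *Under ETH for PPAD, for fixed $\delta_{\mathcal A}<\delta^*<1$, the lower bound holds for $(\epsilon,\epsilon)$-SPE with one constant $\epsilon>0$, for all $\delta_{\mathcal D}\in[\delta^*,1)$ and all monitoring.*

*Proof.* Write $\delta=\delta_{\mathcal A}$, $\rho=\delta_{\mathcal D}$, $\beta=1-\delta$ and $\Delta=\delta^*-\delta$. Since $\delta+\Delta\le\rho<1$,
$$\rho\ge\Delta,\qquad\rho\ge(1+\Delta)\delta,\qquad\delta\le(1-\Delta/2)\rho.\tag{7}$$
Apply Theorem 1 with $\theta\le\theta_0$ and $\gamma=1/20$ to obtain $(R,C)$ and $\eta$. Define, in order,
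$$\tau=\frac\Delta{160},\quad\nu=\frac{\tau\eta}4,\quad w_0=\frac{\beta\nu}2,\quad\Lambda=\frac{160}{\Delta\beta\tau^2\nu},$$
$$M=\frac{8\Lambda}\Delta,\quad a=\frac{\Delta w_0}{2M},\quad\hat\epsilon=\frac{a\tau\beta}{16\Lambda}.$$
These constants depend on neither $G$ nor $\rho$.

**The stage game.** The defender has a *signed row* $(i,\sigma)$ for each row $i$ of $(R,C)$ and each $\sigma=\pm1$. She also has a *full audit* $\bot$. The adversary has an honest action $0$, and two *violations* $j$ and $\bar j$ for each column $j$ of $(R,C)$. His payoffs $\hat C$ are:

| | $0$ | $j$ | $\bar j$ |
|---|---|---|---|
| $(i,\sigma)$ | $0$ | $\tau(1+C(i,j))$ | $\sigma R(i,j)-\frac25$ |
| $\bot$ | $0$ | $-M$ | $-M$ |

Her payoffs $\hat R$ are
$$\hat R((i,\sigma),0)=a\tau,\qquad\hat R(\bot,0)=-aM,$$
$$\hat R(\cdot,j)=-\hat C(\cdot,j)+\tfrac\Delta2\hat C(\cdot,\bar j),\qquad\hat R(\cdot,\bar j)=-\hat C(\cdot,\bar j).$$
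We have $\hat C\le1$ and $\hat R\ge-1$ everywhere, and $\bot$ earns at least $M/2$ against every violation. All payoffs lie in $[-M,M]$. We work with error $\hat\epsilon$ in these units, which becomes $\epsilon=\hat\epsilon/(2M)$ after rescaling to $[0,1]$.

For a mixed action $X$, let $s$ be the probability of $\bot$. If $s<1$, let $x$ be the law of $i$ conditioned on a signed row. Call $X$ revealing if $s<1$ and $x$ is revealing. By Fact 1, it suffices to show that every $(\hat\epsilon,\hat\epsilon)$-SPE prescribes a revealing action at some history.

**Promised utility.** Fix such an SPE and a history with prescribed actions $(X,y)$. Let $w$ be the adversary's *optimal* continuation utility against the defender's strategy, and let $w'$ be the same quantity at the next history. Put $f=\max_k\hat C(X,k)\ge0$. He can best respond once and then play $0$ forever, so
$$0\le\beta f\le w\le1.\tag{8}$$
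Let $w_k$ be the expectation of $w'$ under $(X,k)$, and let $\bar w=\sum_ky_kw_k$. The Bellman equation gives
$$w=\beta\hat C(X,k)+\delta w_k+e_k\qquad\text{with }e_k\ge0.\tag{9}$$
His actual continuation utility is at most $w-\sum_ky_ke_k$. Hence $\sum_ky_ke_k\le\hat\epsilon$.

**The defender's equilibrium utility is at most $\hat\epsilon/\beta$.** Every column $k$ satisfies
$$\hat R(X,k)\le-\hat C(X,k)+\tfrac\Delta2f.$$
For violations this is immediate. For $k=0$, take any $j$ and note that $\hat R(X,0)\le a\hat C(X,j)\le af$, where $a\le\Delta/2$. Using (8), (9) and then (7),
$$\beta\hat R(X,y)\le-(1-\Delta/2)w+\delta\bar w+\hat\epsilon\le(1-\Delta/2)(\rho\bar w-w)+\hat\epsilon.$$
Take expectations along the equilibrium path and sum with weights $(1-\rho)\rho^t$. The first term telescopes to a nonpositive number, which proves the bound.

**A profitable deviation.** Let $\Phi(w)=\Lambda\max\{0,w-w_0\}$.

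**Claim 1.** *If $X$ is not revealing, the defender has a mixed action $X'$ such that*
$$\hat R(X',y)+\rho\,E[\Phi(w')]\ \ge\ \Phi(w)+a\tau/2-2\Lambda\hat\epsilon,\tag{10}$$
*where the expectation is under $(X',y)$.*

*Proof of Claim 1.* Let $m$ be the probability of a violation under $y$. We use $\Phi\ge0$ throughout, as well as
$$\hat R(X,y)\ge-m-aMs.\tag{11}$$

*Case 1: $w>w_0$ and $m\ge\Delta w/4$.* Play $\bot$. It earns at least
$$mM/2-aM\ge\Lambda w-aM=\Phi(w)+\Lambda w_0-aM.$$
Since $\Lambda w_0\ge\Delta w_0=2aM$, this is at least $\Phi(w)+aM$, which suffices.

*Case 2: $w>w_0$ and $m<\Delta w/4$.* Play $X$. By (8), $\beta\hat C(X,y)\le m\beta f\le\Delta w/4$. So (9) gives $\delta\bar w\ge(1-\Delta/4)w-\hat\epsilon$, and (7) gives
$$\rho\bar w\ge(1+\Delta/2)w-2\hat\epsilon.$$
Hence
$$\rho\,E[\Phi(w')]\ge\Lambda(\rho\bar w-w_0)\ge\Phi(w)+\Lambda\Delta w/2-2\Lambda\hat\epsilon.$$
By (11), the current round costs at most $\Delta w/4+aM$. Since $\Lambda\Delta w/2-\Delta w/4\ge\Delta w_0=2aM$, inequality (10) follows.

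In the remaining cases $w\le w_0$. Then $\Phi(w)=0$, and $f\le\nu/2$ by (8). For a violation $k$, put $c_k=-\hat C(X,k)$. From the table,
$$Ms\le1+c_k.\tag{12}$$
Call a violation *costly* if $c_k\ge\nu$, and *cheap* otherwise. Let $m_c$ be the probability of a costly violation.

*Case 3: $w\le w_0$ and $m\le a\tau/4$.* Any signed row earns at least $a\tau(1-m)-m\ge a\tau/2$.

*Case 4: $w\le w_0$, $m>a\tau/4$ and $m_c\ge\tau m/4$.* Play $X$. Put
$$L=\frac1{\tau^2\nu}\sum_{k\text{ costly}}y_kc_k\ \ge\ \frac{m_c}{\tau^2}.$$
For costly $k$, (9) gives $w_k\ge\beta c_k-e_k$, and $w_0\le\beta c_k/2$. So $w_k-w_0\ge\beta c_k/2-e_k$. Summing over costly $k$ and using $\Delta\le\rho\le1$,
$$\rho\,E[\Phi(w')]\ge\frac{\Delta\Lambda\beta}2\,\tau^2\nu L-\Lambda\hat\epsilon=80L-\Lambda\hat\epsilon.$$

The case assumptions give $m\le4L$ and $a\le16m_c/\tau^2\le16L$. Summing (12) over costly $k$ with weights $y_k$, and using $1+c_k\le2c_k/\nu$, gives $m_cMs\le2\tau^2L$. Hence $aMs\le32L$. By (11), the left side of (10) is at least $44L-\Lambda\hat\epsilon\ge a-\Lambda\hat\epsilon$, which suffices.

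*Case 5: $w\le w_0$, $m>a\tau/4$ and $m_c<\tau m/4$.* Some violation is cheap, so (12) gives $s\le1/2$. Thus $x$ is defined and is not revealing. Let $x'$ be given by Theorem 1(b), and put
$$u_j=\sum_{i,\sigma}X(i,\sigma)\,\sigma R(i,j).$$
Define $X'$ as follows. With probability $1/2$, draw $i$ from $x'$ and play $(i,+1)$. Otherwise draw from $X$ and flip the sign, replacing $\bot$ by a fixed row with a uniformly random sign. Then
$$\hat C(X',\bar j)=\tfrac12\bigl(R(x',j)-u_j\bigr)-\tfrac25.$$
We show that $X'$ earns at least $2\tau$ against every cheap violation.

- Let $j$ be cheap. For every column $j'$ of $(R,C)$,
$$(1-s)\tau\bigl(C(x,j')-C(x,j)\bigr)=\hat C(X,j')-\hat C(X,j)\le f+\nu\le3\nu/2.$$
Since $s\le1/2$ and $\nu=\tau\eta/4$, this gives $j\in S(x)$. By Theorem 1, $u_j\le R(x,j)\le1/20$ and $R(x',j)\ge19/20$. So $\hat C(X',\bar j)\ge1/20$, and $\hat R(X',j)\ge-2\tau+\Delta/40=2\tau$.

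- Let $\bar j$ be cheap. Then $u_j-\frac25(1-s)-Ms>-\nu$, so $u_j>\frac25-\nu$. Hence $\hat R(X',\bar j)\ge\frac1{10}-\frac\nu2\ge2\tau$.

Therefore
$$\hat R(X',y)\ge a\tau(1-m)+2\tau(m-m_c)-m_c\ge a\tau(1-m)+\tau m\ge a\tau.$$
This proves the claim. □

Suppose no history in the first $T$ rounds prescribes a revealing action. Let the defender use Claim 1 in those rounds and play arbitrarily afterwards. Sum (10) with weights $(1-\rho)\rho^t$. The $\Phi$-terms telescope. Since $0\le\Phi\le\Lambda$, $\hat R\ge-1$ and $2\Lambda\hat\epsilon\le a\tau/8$, her utility is at least
$$(1-\rho^T)\,\frac{3a\tau}8-\rho^T(\Lambda+1).$$
For a large $T$ depending only on $\rho$ and the constants, this exceeds $a\tau/8\ge\hat\epsilon/\beta+\hat\epsilon$. She then gains more than $\hat\epsilon$ over her equilibrium utility, a contradiction. □

### A.5 Patient Adversaries

**Reminder of Theorem 4.** *With perfect monitoring and public lotteries, if $1-\delta_{\mathcal A}\le\epsilon^2/128$ and $1-\delta_{\mathcal D}\le\epsilon^3/512$, then an $(\epsilon,0)$-SPE can be computed in polynomial time.*

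*Proof.* Put $q=\epsilon/4$, $\pi=q^2/8$, $\delta=\delta_{\mathcal A}$ and $\beta=1-\delta$. Then $\beta\le\pi$ and $1-\delta_{\mathcal D}\le q\pi$.

Solve the zero-sum game $C$ and subtract its value from every entry. This gives $x^\circ,y^\circ$ with $C(x^\circ,j)\le0\le C(i,y^\circ)$ for all $i,j$. Let $(i^*,j^*)$ maximize $C$.

If $C(i^*,j^*)=0$, any column in the support of $y^\circ$ is identically $0$, and so is always a best response. Pairing it with the defender's best response in every round gives an exact SPE. Otherwise, scale $C$ so that $C(i^*,j^*)=1$. Neither the shift nor the scaling affects exact optimality.

Let $i_1$ be the defender's best response to $y^\circ$, and let $v=R(i_1,y^\circ)$. The profile has two states and starts in the first.

- *Normal.* Publicly draw $j$ from $y^\circ$, together with a coin of bias $q$. If the coin shows heads or $C(i_1,j)<-1/q$, prescribe $(i^*,j^*)$. Otherwise prescribe $(i_1,j)$. If either player deviates, move to Punishment.
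- *Punishment.* Play $(x^\circ,y^\circ)$. After each round, return to Normal with probability $\pi$, regardless of the actions.

**The adversary.** His value $w$ in Normal, before the lottery, is at least $q$. His value in Punishment solves $w_P=\delta(\pi w+(1-\pi)w_P)$. So
$$w-w_P=\frac{\beta w}{\beta+\delta\pi}\ge\frac{\beta q}{2\pi}=\frac{4\beta}q.$$
A deviation in Normal gains at most $\beta(1+1/q)\le2\beta/q$ now, and loses $\delta(w-w_P)\ge2\beta/q$ later. In Punishment he best responds and cannot affect the future. By the one-shot deviation principle he is exactly optimal.

**The defender.** For $j$ drawn from $y^\circ$, the variable $1-C(i_1,j)$ is nonnegative with mean at most $1$. So $C(i_1,j)<-1/q$ has probability at most $q$. Her expected payoff $\bar u$ in a Normal round is therefore at least $v-2q$. From any history, following the profile gives her at least $\bar u-(1-\delta_{\mathcal D})/\pi\ge\bar u-q$.

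Now consider any deviating strategy. A Punishment round pays her at most $v\le\bar u+2q$ in expectation. A Normal round pays at most the prescribed payoff, plus $1$ if she deviates. The prescribed payoff has mean $\bar u$ in every Normal round after the current one.

Each deviation in Normal, except the first, follows a distinct return from Punishment. Returns have probability at most $\pi$ per round. So the normalized discounted number of these deviations is at most $1-\delta_{\mathcal D}+\pi$ in expectation. Her utility is at most
$$\bar u+2q+2(1-\delta_{\mathcal D})+\pi\le\bar u+3q.$$
She gains at most $4q=\epsilon$. □
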